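# Achieving Optimal Speedup in Asynchronous Federated Learning with One Upload per Round

Claude

*Autonomous unpublished manuscript*

**Abstract.** In asynchronous federated learning (AFL), all $N$ clients can keep computing although only $n$ of them upload in a round. The known guarantee for this system improves linearly with $n$. We determine the best possible guarantee for nonconvex problems with smooth sample losses. For IID data, we find the minimax number of rounds up to a universal constant, for every $n$ and arbitrary client speeds. With equal speeds and small target accuracy $\epsilon$, this number does not depend on $n$. One upload per round is thus as good as full participation, and with enough clients it attains the $\epsilon^{-2}$ rate of exact gradient descent. For non-IID data and a common client speed, our bounds match up to a constant when $n\ge\log_2(2N)$, and up to a factor $\sqrt{\log(2N)/n}$ otherwise. The upper bounds are attained by a new method, *Extrapolated Federated Averaging (ExFedAvg)*, which reconstructs the current gradient from stale second differences at all dyadic time scales. The lower bounds hold for all randomized algorithms, unlimited messages, and any client selection rule.

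## 1 Introduction

Federated learning (FL) trains one model on data held by many clients that communicate through a server [2]. Uplink capacity is scarce, so only $n$ of the $N$ clients report in each round. The standard measure of scalability is *linear speedup*: the number of rounds should fall in proportion to $1/n$ [3], [4].

Clients also differ in speed, and a synchronous round waits for its slowest participant. Wang, Li, Jin and Zhang [1] asked whether this straggler effect can be reduced without losing linear speedup. Their method, DeFedAvg, broadcasts every model to all clients and lets each client train whether or not it is selected. It reaches $\mathbb E\|\nabla F\|^2\le\epsilon^2$ in $O(1/(n\epsilon^4))$ rounds.

In this design $N$ clients work, but the guarantee credits only $n$ of them. An update that is not collected in time may be overwritten. Moreover, in the experiments of [1, Table 1], raising $n$ from 10 to 80 increases the wall-clock time of DeFedAvg in all four settings. This leads to the following question: *When every client keeps computing, what is the best achievable speedup, and how many uploads does it require?*

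### 1.1 Our Contributions

We answer this question when the gradient noise is Lipschitz in mean square, as it is whenever the sample losses are smooth.

- *Exact Complexity with IID Data.* Theorem 2 gives the minimax number of rounds for arbitrary speeds and every $n\ge1$, with no logarithmic gap. With equal speeds, a single upload per round matches full participation.
- *The Role of Participation with Non-IID Data.* Theorem 1 shows that noise is averaged over all $N$ clients, while data heterogeneity is averaged over the $n$ uploads.
- *Variance Reduction by Second Differences.* ExFedAvg combines estimates whose staleness ranges over all dyadic scales. A square-function inequality shows that all scales together cost only a constant times the worst one.

The table compares round complexities for IID data, $L$-smooth sample losses, $K$ oracle calls per client and round, initial gap $\Delta$, noise level $\sigma$, and small $\epsilon$. The first row does not need smooth sample losses.

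| Method | Rounds with $n$ uploads per round |
|---|---|
| DeFedAvg-IID [1], leading term | $\frac{L\Delta\sigma^2}{nK\epsilon^4}$ |
| CE-LSGD [6] on $n$ clients | $\frac{L\Delta}{\sqrt K\epsilon^2}+\frac{L\Delta\sigma}{nK\epsilon^3}$ |
| CE-LSGD [6] on $N$ clients uploading in turn | $\sqrt{\frac Nn}\,\frac{L\Delta}{\sqrt K\epsilon^2}+\frac{L\Delta\sigma}{NK\epsilon^3}$ |
| **ExFedAvg-IID and our lower bound, any $n\ge1$** | $\frac{L\Delta}{\sqrt K\epsilon^2}+\frac{L\Delta\sigma}{NK\epsilon^3}$ |

For $n=K=1$ and the best choice of $N$, the four rows scale as $\epsilon^{-4}$, $\epsilon^{-3}$, $\epsilon^{-7/3}$ and $\epsilon^{-2}$.

### 1.2 Related Works

#### 1.2.1 Linear Speedup and Variance Reduction

The partial-participation analyses in [1], [3], [4] average noise over the uploading clients. The closest results under smooth sample losses are BVR-L-SGD [5] and CE-LSGD [6]. With full participation and Hessian dissimilarity $\delta$, CE-LSGD needs
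$$O\Big(\frac{\Delta}{\epsilon^2}\Big(\delta+\frac L{\sqrt K}+\frac{L\sigma}{NK\epsilon}\Big)+\frac{\sigma^2}{NK\epsilon^2}\Big)$$
rounds. The lower bound in [6] covers zero-respecting algorithms and has $L/K$ in place of $L/\sqrt K$. From [5], [6] we take the idea of letting one client run recursive gradient steps [15], [16] from a global gradient estimate.

#### 1.2.2 Asynchronous Algorithms

FedBuff [7] buffers updates, while MIFA [8] and DuDe-ASGD [9] reuse stale ones. Optimal time complexities under bounded variance and free communication appear in [10], [11]. Limited uplinks are treated in [12], [13], with lower bounds for sparsification-based methods. Rennala MVR [14] studies unequal speeds under mean-squared smoothness, without our upload constraint. To our knowledge, no earlier method matches full participation with a bounded number of uploads per round.

#### 1.2.3 Proof Techniques

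Nested and tree-based estimators built from first differences appear in [17], [18]. Lemma 2 is a discrete form of a classical square-function estimate [19]. Our lower bounds use the chains of [20], the gating of noise and its trade-off against smoothness from [21], and the dependency-graph viewpoint of [22]. Spreading a weak signal over all components also underlies the finite-sum lower bound of [23]. Our heterogeneity bound is a parallel analogue of that result.

## 2 Extrapolated Federated Averaging

We consider the problem
$$\min_{w\in\mathbb R^d}F(w)=\frac1N\sum_{i=1}^NF_i(w),\qquad F_i(w)=\mathbb E_{\xi\sim\mathcal D_i}f(w;\xi).$$

**System model.** Round $t$ is the time interval $[t,t+1)$. In an oracle *call*, client $i$ fixes at most three points and receives $\nabla f(\cdot;\xi)$ at these points for one fresh sample $\xi\sim\mathcal D_i$. A client makes its calls one at a time, and each takes $1/\kappa_i$ rounds. The speeds satisfy $\kappa_1\ge\dots\ge\kappa_N>0$ and $\kappa_1\ge1$, so a straggler may need many rounds for one call. At the end of each round, at most $n$ clients upload a message, and then the server broadcasts.

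With the noise level $\sigma$ and heterogeneity level $\nu$ defined in Section 3, put
$$B=\sigma^2/\epsilon^2,\qquad Q=\min\{\nu^2/\epsilon^2,N\}.$$

**Main idea.** Suppose that the clients are numerous and have speed $K$. Within $h$ rounds, $nh$ of them can upload, each having made about $Kh$ calls. The number of samples that reach the server therefore grows like $h^2$. The variance of a gradient difference across $h$ rounds grows at most like $h^2$ too, so every time scale can be served at the same accuracy. With first differences, the errors of the scales would add up. We use second differences, whose normalized squares are summable over scales along any path.

**Jobs.** Fix a top level $J$, and write $h=2^j$ at level $j$. For a sequence $\phi$ indexed by $\mathbb Z$, define
$$e_{j,b}[\phi]=\phi(bh)-2\phi((b-1)h)+\phi((b-2)h)\quad(0\le j<J),\qquad e_{J,b}[\phi]=\phi(b2^J).$$
For a function $\psi$ of the model, $e_{j,b}[\psi]$ refers to the sequence $t\mapsto\psi(w^t)$. Here $w^t$ is the global model at the start of round $t$.

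For $b\ge0$, *job* $(j,b)$ estimates $e_{j,b}[\nabla F]$. One call yields one sample $e_{j,b}[\nabla f(\cdot;\xi)]$. The job is released at time $bh$, and its results are uploaded during its *window*, the rounds in $[(b+1)h,(b+2)h)$. Its estimate is denoted by $\hat e_{j,b}$.

In round $t$, let $s=t-3$, $b_j=\lfloor t/2^j\rfloor-3$ and $r=s/2^J-b_J$. The server estimates $\nabla F(w^{t-3})$ by
$$
\begin{aligned}
g^t={}&(1+r)\hat e_{J,b_J}-r\hat e_{J,b_J-1}\\
&+\sum_{j<J}\Big[\Big(\frac{s}{2^{j+1}}-b_{j+1}\Big)\hat e_{j,2b_{j+1}}+\sum_{b=2b_{j+1}+1}^{b_j}\Big(\frac s{2^j}-b+1\Big)\hat e_{j,b}\Big].
\end{aligned}\tag{1}
$$
The first line extrapolates two old gradients linearly. The second line corrects this prediction at successively finer scales.

**Algorithm 1: ExFedAvg**

1. Set $t_0=7\cdot2^J$ and $w^t=w^0$ for all $t\le t_0$. Run the jobs from time $0$ as in Section 2.1 or 2.2.
2. In each round $t=t_0,\dots,T-1$, the server broadcasts $w^t$ and $g^t$. Client 1 sets $x_0=w^t$ and computes, with fresh samples,
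$$v_0=g^t+\frac1K\sum_{a=1}^K\big[\nabla f(w^t;\xi'_a)-\nabla f(w^{t-3};\xi'_a)\big],$$
$$x_{k+1}=x_k-\eta v_k,\qquad v_{k+1}=v_k+\nabla f(x_{k+1};\xi_k)-\nabla f(x_k;\xi_k)\quad(0\le k<K).$$
It then uploads $w^{t+1}=x_K$.
3. The output $\hat w$ is the iterate $x_k$ of round $t$, for a uniformly random pair with $t_0\le t<T$ and $0\le k<K$. The pair is drawn in advance, and client 1 includes this iterate in its upload.

To describe how a client divides its time, we use *lanes*. A lane of period $p\in2^{\mathbb Z}$ makes one call inside every interval $[ap,(a+1)p)$, $a\in\mathbb N_0$. Its *load* is $1/p$.

### 2.1 ExFedAvg-nIID

Here every client has speed at least $K$, a positive integer. Let $j_\sigma$ and $j_\nu$ be the least nonnegative integers with
$$K2^{j_\sigma}\min\{n2^{j_\sigma},N\}\ge B,\qquad n2^{j_\nu}\ge Q.$$
Put $J=\max\{j_\sigma,j_\nu\}$ and $\Lambda=\log_2(2N)$.

#### 2.1.1 Clients' Procedures

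At each level $j\le J$, every client runs
$$m_j=\Big\lceil Kh\big(\Lambda^{-1}\mathbf 1\{h\le N\}+2^{-|j-j_\sigma|/2}\big)\Big\rceil$$
lanes of period $h$. During $[bh,(b+1)h)$, these lanes produce $m_j$ samples for job $(j,b)$. The client keeps their average in its send buffer throughout the job's window.

#### 2.1.2 Server's Procedures

In each round, the server reads the buffers of $n$ clients drawn uniformly with replacement, and of $n$ more in cyclic order. If $nh<N$, then $\hat e_{j,b}$ is the average over the $nh$ random draws in the job's window. Otherwise, the cyclic order visits every client during the window, and $\hat e_{j,b}$ is the average over all $N$ clients.

### 2.2 ExFedAvg-IID

Now all $\mathcal D_i$ are equal and the speeds are arbitrary. For integers $h\ge1$, define
$$S(h)=\sum_{i=1}^{\min\{N,\,n(h-1)+1\}}\lfloor\kappa_ih\rfloor,\qquad H=\max\{h:S(h)\le B\},\qquad A=\max_{1\le h\le H}\frac h{\sqrt{S(h)}}.\tag{2}$$
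The quantity $S(h)$ bounds the number of new samples that can influence one client within $h$ rounds. We assume $B\ge\kappa_1$, so that $H$ is defined.

Let $K=\lfloor\kappa_1\rfloor$, choose $J$ with $H<2^J\le2H$, and let $p$ be the power of two in $[2nA^2,4nA^2)$.

#### 2.2.1 Clients' Procedures

There are three kinds of lanes. Lemma 5 assigns them to clients.

1. *Top level, $h=2^J$.* Each client $i\le\min\{N,nh\}$ runs $\lfloor\kappa_ih\rfloor$ lanes of period $h$. They sample job $(J,b)$ during $[bh,(b+1)h)$, and the client uploads their sum once in the window.
2. *Levels $j<J$ with $h\le2p$.* There are $\lceil h^2/A^2\rceil$ lanes of period $h$. Each takes one sample for job $(j,b)$ during $[bh,(b+1)h)$ and uploads it in the window.
3. *Levels $j<J$ with $h\ge4p$.* These levels share $G=2^{J-1}$ groups of $n$ lanes of period $p$. Group $u\bmod G$ uploads in round $u$. For each of these levels, it spends the interval $[u-h,u-h/2)$ on job $(j,\lfloor u/h\rfloor-1)$, if that job exists. Each lane uploads one sum per level.

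A lane of the third kind moves to finer scales as its upload approaches. One upload thereby serves all these scales.

#### 2.2.2 Server's Procedures

The server follows this fixed upload order and sets $\hat e_{j,b}$ to the average of all samples of job $(j,b)$.

### 2.3 Practical Issues of ExFedAvg

As described, both variants put load $O(\kappa_i)$ on client $i$ and use $O(n)$ uploads per round (Lemma 5). To meet the exact budgets, we execute each round as a constant number of rounds of computation followed by a constant number of rounds of uploading. Our theorems include this factor. A round carries $O(n(J+1))$ vectors in total, and $J=O(\log(2+B+Q))$.

Network latency fits the same model. Suppose that messages arrive $\lambda$ rounds late. Then $O(\lambda)$ rounds simulate one round with parameters $(\lambda n,\lambda\kappa_i)$. Conversely, one such round simulates $\lambda$ delayed rounds, since no message is both sent and received within them. Our upper and lower bounds therefore transfer after this substitution and multiplication by $\lambda$.

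## 3 Theoretical Analyses

Write $\zeta_i(w;\xi)=\nabla f(w;\xi)-\nabla F_i(w)$ and $\chi_i(w)=\nabla F_i(w)-\nabla F(w)$. The following conditions are imposed for all $i,w,w'$, with expectations over $\xi\sim\mathcal D_i$.

**Assumption 1** (smoothness). Each $F_i$ is $L$-smooth, and $F(w^0)-\inf F\le\Delta$.

**Assumption 2** (unbiasedness and bounded variance). $\mathbb E\zeta_i(w;\xi)=0$ and $\mathbb E\|\zeta_i(w;\xi)\|^2\le\sigma^2$.

**Assumption 3** (smooth noise). $\mathbb E\|\zeta_i(w;\xi)-\zeta_i(w';\xi)\|^2\le\ell^2\|w-w'\|^2$.

**Assumption 4** (bounded heterogeneity). $\|\chi_i(w)\|\le\nu$ and $\|\chi_i(w)-\chi_i(w')\|\le\delta\|w-w'\|$. We allow $\nu=\infty$.

Assumption 1 always permits $\delta=2L$, and $L$-smooth sample losses permit $\ell=L$. The theorems take $\ell,\delta\le2L$. Compared with [1], we add Assumption 3 and do not require bounded gradients.

Let $T^\star$ be the least $T$ such that, in every dimension, some $T$-round algorithm gives the server a point $\hat w$ with $\mathbb E\|\nabla F(\hat w)\|^2\le\epsilon^2$ on every admissible problem. Algorithms may be randomized, know all parameters, and send messages of any size. In the lower bounds, the uploading clients may even be chosen by a rule that sees the objective and all samples.

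Throughout, $c,C,C_0,C_1$ are positive universal constants, and $\asymp$ denotes equality up to such constants.

*On Reusing Stale Gradients.* As [1] stresses, a stored stochastic gradient is no longer conditionally unbiased once it has influenced the model. ExFedAvg reuses each job for many rounds. Our proof controls the mean squared error of $g^t$ and never needs its conditional unbiasedness.

### 3.1 Optimal Speedup of ExFedAvg-nIID

**Theorem 1.** *Suppose that Assumptions 1–4 hold and that all clients have integer speed $K\ge1$. Let*
$$\mathcal T=\frac{\Delta}{\epsilon^2}\Big(\frac LK+\frac\ell{\sqrt K}+\frac{\ell\sigma}{NK\epsilon}+\delta+\frac{\delta\sqrt Q}{n}\Big)+1+\frac{\sigma^2}{NK\epsilon^2}+\frac{\sigma}{\epsilon\sqrt{nK}}+\frac Qn.\tag{3}$$
*With the tuning in Appendix A.1, ExFedAvg-nIID reaches $\mathbb E\|\nabla F(\hat w)\|^2\le\epsilon^2$ within*
$$C\Big(\mathcal T+\frac{\ell\Delta}{\epsilon^2}\sqrt{\frac{\log_2(2N)}{nK}}\Big)$$
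*rounds. Conversely, if $L\Delta\ge C_0\epsilon^2$, $B\ge C_0K$ and $Q\ge C_0$, then $T^\star\ge c\mathcal T$. Under these conditions, $T^\star\asymp\mathcal T$ whenever $n\ge\log_2(2N)$.*

The proof is in Appendix A. The upper bound also holds when $K$ is only a lower bound on the speeds.

The $\epsilon^{-3}$ noise term in (3) has linear speedup in $N$. Among the terms proportional to $\Delta$, only the heterogeneity term $\delta\sqrt Q/n$ involves $n$. Running CE-LSGD with the clients uploading in turn gives $\delta N/n+L\sqrt{N/(nK)}$ where (3) has $\delta+\delta\sqrt Q/n+\ell/\sqrt K+L/K$.

For $n=N$ and $\ell=L$, the theorem also shows that the term $L/\sqrt K$ in the upper bound of [6] is necessary.

### 3.2 Optimal Speedup of ExFedAvg-IID

**Theorem 2.** *Suppose that the data are IID, Assumptions 1–3 hold, $L\Delta\ge C_0\epsilon^2$ and $B\ge C_0\kappa_1$. For every $N$, every $n\ge1$ and all speeds,*
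$$T^\star\asymp\frac{L\Delta}{\kappa_1\epsilon^2}+\frac{\ell\Delta}{\epsilon^2}\,A+H,\tag{4}$$
*where $A$ and $H$ are given by (2). ExFedAvg-IID attains this bound.*

**Corollary 1** (one upload suffices). *If, in addition, all speeds equal an integer $K$ and $\sigma\epsilon\le\ell\Delta$, then for every $1\le n\le N$,*
$$T^\star\asymp\frac{L\Delta}{K\epsilon^2}+\frac{\ell\Delta}{\sqrt K\epsilon^2}+\frac{\ell\Delta\sigma}{NK\epsilon^3}.$$

We discuss the consequences for $\ell=L$.

*Range of linear speedup.* With one upload per round, the speedup is linear up to $N\asymp\sigma/(\epsilon\sqrt K)$ clients. Full participation cannot extend this range. For $K=1$ and $N\ge\sigma/\epsilon$, the complexity is $L\Delta/\epsilon^2$, that of gradient descent with exact gradients.

*Communication.* For $N\le\sigma/\epsilon$, choose $K\asymp\sigma^2/(N\epsilon)^2$. Linear speedup then costs $O(L\Delta/(\sigma\epsilon))$ uploads per client on average, independently of $N$. The guarantee of CE-LSGD requires $N$ times as many. Counted in vectors, the saving is at least of order $N/\log(\sigma/\epsilon)$.

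*Stragglers.* Let $n=\kappa_1=1$, and let every other client need $\tau$ rounds per call, where $1\le\tau\le B$. If $N\ge C\sqrt{B\tau}$, then $H\asymp\sqrt{B\tau}$ and $S(h)\asymp h+h^2/\tau$ for $h\le H$. Hence
$$T^\star\asymp\sqrt\tau\,\big(L\Delta/\epsilon^2+\sigma/\epsilon\big).$$
Slowing all clients but one by a factor $\tau$ costs exactly a factor of order $\sqrt\tau$.

*Necessity of smooth noise.* Without Assumption 3, inequality (9) below with $\ell=\infty$ gives $T^\star\ge cHL\Delta/\epsilon^2$. For equal speeds, this is at least $cL\Delta\sigma/(\epsilon^3\sqrt{nK})$, however large $N$ is. This term is the counterpart of the coupling term in [12], [13].

## 4 Conclusion

With smooth sample losses, the statistical speedup of AFL is governed by the clients that compute, and it can be collected through very few uploads. For IID data, we have determined the round complexity for all speeds and participation levels.

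Three questions remain. For non-IID data, one term has a gap of $\sqrt{\log(2N)/n}$ when $n<\log_2(2N)$. Our non-IID bound is tight only for a common speed. Finally, an upload may contain logarithmically many vectors, and we do not know whether a constant number suffices.

## Appendix A: Proofs of Theorems

### A.1 Proofs of the Upper Bounds

Set $w^t=w^T$ for $t>T$, and let $W=\sum_t\|w^{t+1}-w^t\|^2$. We regard $\zeta(w)$ and $\chi(w)$ as elements of the Hilbert space of square-integrable functions of $(i,\xi)$, where $i$ is uniform and $\xi\sim\mathcal D_i$. Then $\zeta$ is $\ell$-Lipschitz and bounded by $\sigma$, and $\chi$ is $\delta$-Lipschitz and bounded by $\nu$. All second moments below are finite, by induction on time.

**Fact 1.** *If $\kappa\in2^{\mathbb Z}$, a client of speed $\kappa$ can run any finite set of lanes of total load at most $\kappa$.*

*Proof.* Divide time into slots of length $1/\kappa$. In order of increasing period, give each lane of period $p$ a residue class of slots modulo $p\kappa$. Earlier lanes occupy a union of such classes of density less than one, so a class is free. ∎

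#### A.1.1 Technical Lemmas

**Lemma 1** (reconstruction). *If every $\hat e_{j,b}$ in (1) is replaced by $e_{j,b}[\phi]$, the result is $\phi(t-3)$. Only indices $b\in[b_j-4,b_j]$ occur, and all coefficients have absolute value at most $8$.*

*Proof.* Let $P_{j,b}$ be the affine function that agrees with $\phi$ at $(b-1)h$ and $bh$. Comparing slopes at a common interpolation point gives, for $j<J$,
$$P_{j,b}(s)-P_{j,b-1}(s)=\Big(\frac sh-b+1\Big)e_{j,b}[\phi],\qquad P_{j,2a}(s)-P_{j+1,a}(s)=\Big(\frac s{2h}-a\Big)e_{j,2a}[\phi].$$
The $j$-th bracket in (1) therefore equals $P_{j,b_j}(s)-P_{j+1,b_{j+1}}(s)$. The first line equals $P_{J,b_J}(s)$, so the sum telescopes to $P_{0,s}(s)=\phi(s)$. The other claims follow from $2b_{j+1}\in\{b_j-3,b_j-4\}$ and $0\le s/h-b_j<4$. ∎

**Lemma 2** (square function). *For any Hilbert-space-valued sequence $\phi$ with finitely many nonzero increments,*
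$$\sum_{j<J}\sum_{b\in\mathbb Z}2^{-j}\|e_{j,b}[\phi]\|^2\le32\sum_t\|\phi(t+1)-\phi(t)\|^2 .$$

*Proof.* For every $j\ge0$, define the slopes $q_{j,b}=(\phi(bh)-\phi((b-1)h))/h$ and the differences $d_{j,a}=q_{j,2a}-q_{j,2a-1}$. Put
$$U_j=h\sum_b\|q_{j,b}\|^2,\qquad Y_j=h\sum_a\|d_{j,a}\|^2,\qquad E_j=h\sum_b\|q_{j,b}-q_{j,b-1}\|^2 .$$
It suffices to show $\sum_jE_j\le32U_0$.

Since $q_{j+1,a}=(q_{j,2a}+q_{j,2a-1})/2$, the parallelogram law gives $U_j=U_{j+1}+Y_j/2$. Hence $\sum_jY_j\le2U_0$.

The even values of $b$ contribute $Y_j$ to $E_j$. For the odd values,
$$q_{j,2a+1}-q_{j,2a}=(q_{j+1,a+1}-q_{j+1,a})-\tfrac12(d_{j,a}+d_{j,a+1}).$$
Using $\|x+y\|^2\le\frac32\|x\|^2+3\|y\|^2$, we obtain $E_j\le4Y_j+\frac34E_{j+1}$. As $E_j\le4U_j\le4U_0$ is bounded, iteration yields $E_j\le4\sum_{k\ge0}(3/4)^kY_{j+k}$. Summing over $j$ gives $\sum_jE_j\le16\sum_jY_j\le32U_0$. ∎

Define the weighted job error
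$$\mathcal E=\sum_{j\le J}\ \sum_{0\le b\le T/2^j-3}2^j\,\mathbb E\|\hat e_{j,b}-e_{j,b}[\nabla F]\|^2 .$$

**Lemma 3** (orthogonality). *In both variants, $\sum_{t=t_0}^{T-1}\mathbb E\|g^t-\nabla F(w^{t-3})\|^2\le960\,\mathcal E$.*

*Proof.* Fix $t\ge t_0$. By Lemma 1, the error is a linear combination of job errors with deterministic coefficients bounded by $8$. Each level-$j$ job involved has $b\ge0$, and its window lies in $(t-7h,t-h)$. In particular, its result is available in round $t$.

Split these jobs into three classes according to $j\bmod3$. Within a class, the windows are disjoint.

The *own randomness* of a job consists of its samples and, in the non-IID variant, the random client draws in its window. Take distinct jobs $X$ and $Y$ in one class, with $Y$ released no earlier than $X$. The query points of both are fixed before $Y$'s own randomness affects any model. The own randomness of $X$ is disjoint from that of $Y$. Conditional on all random inputs other than $Y$'s own, the error of $X$ is therefore fixed, and the error of $Y$ has mean zero.

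Errors within a class are thus orthogonal. The mean squared error in round $t$ is at most $3\cdot64$ times the sum of the mean squared errors of the jobs involved. Each level-$j$ job is used in at most $5h$ rounds, which proves the claim. ∎

**Lemma 4** (descent). *Suppose that $\mathcal E\le C(\Gamma^2\,\mathbb EW+T\epsilon^2)$ for some $\Gamma\ge0$. For sufficiently small $c$, let*
$$\eta=\frac{c}{L+K(\Gamma+\delta)+\sqrt K\ell},\qquad T\ge2t_0+\frac{\Delta}{\eta K\epsilon^2}.$$
*Then $\mathbb E\|\nabla F(\hat w)\|^2=O(\epsilon^2)$.*

*Proof.* Let $V_t=\sum_{k<K}\mathbb E\|v_k\|^2$ for round $t$, with $V_t=0$ for $t<t_0$, and let $V=\sum_tV_t$. By Cauchy–Schwarz,
$$\mathbb EW\le\eta^2KV,\qquad\mathbb E\|x_k-w^{t-3}\|^2\le4\eta^2K(V_{t-3}+\dots+V_t).$$
The local recursion gives
$$v_k-\nabla F(x_k)=\big[g^t-\nabla F(w^{t-3})\big]+\big[\chi_1(x_k)-\chi_1(w^{t-3})\big]+Z_k,$$
where $Z_k$ is the martingale formed by the noise of client 1's fresh samples. By Assumption 3,
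$$\mathbb E\|Z_k\|^2\le\frac{\ell^2}K\mathbb E\|w^t-w^{t-3}\|^2+\ell^2\eta^2V_t\le\ell^2\eta^2\big(3V_{t-3}+3V_{t-2}+3V_{t-1}+V_t\big).$$
Sum over $t$ and $k$, and apply Lemma 3. For small $c$,
$$\sum_{t,k}\mathbb E\|v_k-\nabla F(x_k)\|^2\le C\eta^2\big(K^2\Gamma^2+K^2\delta^2+K\ell^2\big)V+CKT\epsilon^2\le\tfrac12V+CKT\epsilon^2 .$$
Since $\eta L\le1/2$, smoothness yields
$$F(x_{k+1})\le F(x_k)-\tfrac\eta2\|\nabla F(x_k)\|^2-\tfrac\eta4\|v_k\|^2+\tfrac\eta2\|v_k-\nabla F(x_k)\|^2 .$$
On summing and taking expectations, the terms in $V$ cancel. We are left with
$$\mathbb E\|\nabla F(\hat w)\|^2\le\frac{2\Delta}{\eta K(T-t_0)}+\frac{CT\epsilon^2}{T-t_0}=O(\epsilon^2).\qquad∎$$

**Lemma 5** (resources). *Both variants can be run with load $O(\kappa_i)$ on client $i$ and $O(n)$ uploads per round. In ExFedAvg-IID, a job of level $j<J$ receives at least $h^2/(16A^2)$ samples, and a top-level job receives at least $B$.*

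*Proof.* The local steps need $2K$ lanes of period one on client 1 and one upload per round. In the non-IID variant, the remaining load is $\sum_jm_j/2^j=O(K)$, and there are $2n$ further uploads.

For the IID variant, note that $S(h)\ge h$ for all $h$, and $S(h)\ge h^2/A^2$ for $h\le H$. We treat the three kinds of lanes in turn.

*First kind.* The load on client $i$ is at most $\kappa_i$. At most $n2^J$ clients upload in a window, which takes $n$ uploads per round. Each job receives at least $S(2^J)>B$ samples.

*Second kind.* Give client $i$ a load budget of $4\kappa_i$, and place the lanes greedily in order of increasing level. When level $j$ is placed, all earlier loads are multiples of $1/h$. In units of $1/h$, the total capacity is $\sum_i\lfloor4\kappa_ih\rfloor\ge4S(h)$. The total demand up to level $j$ is
$$h\sum_{k\le j}2^{-k}\lceil4^k/A^2\rceil\le2h^2/A^2+2h\le4S(h).$$
So the placement succeeds. Since $h\le2p<8nA^2$, these lanes have total load at most $16n+2$. Applying Fact 1 to the uplink gives each lane one upload in each of its windows, with $O(n)$ uploads per round.

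*Third kind.* Since $G\le H$, we have $\sum_{i\le\min\{N,nG\}}\kappa_i\ge S(G)/G\ge G/A^2$. With load at most $\kappa_i$ each, these clients can host
$$\sum_{i\le\min\{N,nG\}}\lfloor\kappa_ip\rfloor\ge pG/A^2-nG\ge nG$$
lanes of period $p$. The intervals $[u-h,u-h/2)$ for different levels are disjoint and lie in $[u-G,u)$. Each starts no earlier than the release of its job. It contains at least $h/(2p)-1\ge h/(4p)$ complete lane periods. A job is served by $nh$ lanes, so it receives at least $nh^2/(4p)\ge h^2/(16A^2)$ samples.

Fact 1 turns these loads into schedules after the constant slowdown of Section 2.3. ∎

#### A.1.2 Putting Ingredients Together

Lemma 2 holds for each realized path. Applying it to $\zeta(w^t)$ and $\chi(w^t)$ gives
$$\sum_{j<J,\,b}2^{-j}\|e_{j,b}[\zeta]\|^2\le32\ell^2W,\qquad\sum_{j<J,\,b}2^{-j}\|e_{j,b}[\chi]\|^2\le32\delta^2W.\tag{5}$$
At every level, we also have $\|e_{j,b}[\zeta]\|\le4\sigma$ and $\|e_{j,b}[\chi]\|\le4\nu$. Level $j$ has at most $T/h$ jobs in $\mathcal E$.

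*Proof of the upper bound in Theorem 1.* Condition on the query points of a job. The clients' buffered averages are independent. Their mean over all clients is unbiased, with variance $\|e_{j,b}[\zeta]\|^2/(Nm_j)$. Subsampling $nh$ of them adds variance at most $\big(\|e_{j,b}[\chi]\|^2+\|e_{j,b}[\zeta]\|^2/m_j\big)/(nh)$. The job's conditional mean squared error is thus at most
$$\mathbf 1\{nh<N\}\frac{\|e_{j,b}[\chi]\|^2}{nh}+\frac{2\|e_{j,b}[\zeta]\|^2}{m_j\min\{nh,N\}}.\tag{6}$$

Consider the first term of (6).

- For $j<j_\nu$, we have $h^2/(nh)<Q/n^2$. By (5), these levels contribute at most $32\delta^2Q\,\mathbb EW/n^2$ to $\mathcal E$.
- If $j\ge j_\nu$ and $nh<N$, then $Q<N$. Hence $Q=\nu^2/\epsilon^2$ and $\nu^2/(nh)\le2^{j_\nu-j}\epsilon^2$. These levels contribute $O(T\epsilon^2)$.

Now consider the second term.

- For $j\ge j_\sigma$, the denominator is at least $2^{(j-j_\sigma)/2}B$. These levels contribute $O(T\epsilon^2)$.
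- For $j<j_\sigma$ and $nh\le N$, we have $h^2/(m_jnh)\le\Lambda/(nK)$.
- For $j<j_\sigma$ and $nh>N$, minimality of $j_\sigma$ gives $2^{j_\sigma}<2B/(NK)$. Hence $h^2/(m_jN)\le\sqrt{h2^{j_\sigma}}/(NK)\le2B/(NK)^2$.

Applying (5) in the last two cases, we obtain the hypothesis of Lemma 4 with
$$\Gamma=\frac{\delta\sqrt Q}n+\ell\sqrt{\frac\Lambda{nK}}+\frac{\ell\sqrt B}{NK}.$$
Moreover, $2^J=O\big(1+Q/n+\sqrt{B/(nK)}+B/(NK)\big)$. Lemma 4 gives accuracy $O(\epsilon^2)$ in the stated number of rounds. Tuning the method for a constant fraction of $\epsilon$ completes the proof. ∎

*Proof of the upper bound in Theorem 2.* Given its query points, a job's samples are IID. Lemma 5 and (5) give
$$\mathcal E\le16A^2\cdot32\ell^2\,\mathbb EW+T\epsilon^2 .$$
Apply Lemma 4 with $\Gamma=\ell A$ and $\delta=0$. Since $A\ge S(1)^{-1/2}=K^{-1/2}$ and $t_0\le14H$, we obtain accuracy $O(\epsilon^2)$ within a constant times (4).

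It remains to rescale $\epsilon$. The function $S$ is nondecreasing and satisfies
$$S(kh)\ge kS(h)\quad\text{for all integers }k\ge1.\tag{7}$$
Replacing $B$ by $kB$ therefore increases $H$ to at most $k(H+1)\le2kH$, and $A$ to at most $2kA$. So tuning for a constant fraction of $\epsilon$ costs a constant factor. ∎

### A.2 Proofs of the Lower Bounds

By translation, take $w^0=0$. Fix smooth nondecreasing functions $\alpha,\beta$, with derivatives of compact support, such that:

- $\alpha=0$ on $(-\infty,\frac12]$ and $\alpha=1$ on $[1,\infty)$;
- $0\le\beta\le4$, $\beta'\le1$, and $\beta(y)=2+y$ on $[-1,1]$.

Put $\gamma_0=4+16\|\alpha'\|_\infty$, $R_0=2\gamma_0+1$ and $R=2R_0$. Let $\rho:\mathbb R^D\to\mathbb R^D$ be the radial map with a fixed smooth concave profile that is the identity on $[0,R_0]$ and is eventually a constant at most $R$. Then $\|\rho\|\le R$, the Jacobian of $\rho$ has norm at most one, and its second derivative is bounded independently of $D$.

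Let $w=(x_1,\dots,x_M)\in(\mathbb R^D)^M$. Given $u_1,\dots,u_M\in\mathbb R^D$, set $y_0=1$ and $y_k=\langle u_k,\rho(x_k)\rangle$. For $z=(z_1,\dots,z_M)\in(\mathbb R^D)^M$ and $\theta\ge0$, define
$$\bar F(w)=\tfrac12\|w\|^2-4\sum_{k=1}^M\alpha(y_{k-1})\beta(y_k),\qquad\pi_k(w)=\alpha(y_{k-1})\prod_{l=k}^M(1-\alpha(y_l)),$$
$$\Phi(w;z)=-4\sum_{k=1}^M\pi_k(w)\langle z_k,\rho(x_k)\rangle,\qquad\bar f(w;z)=\bar F(w)+\theta\,\Phi(w;z).$$

#### A.2.1 Technical Lemmas

**Lemma 6** (hard function). *Suppose that $0.9\le\|u_k\|\le1.1$ and $\|z_k\|\le4$ for all $k$. Then:*

1. *$\bar F(0)-\inf\bar F\le16M$.*
2. *$\|\nabla^2\bar F\|$, $\|\nabla\Phi\|$ and $\|\nabla^2\Phi\|$ are at most $C$.*
3. *If $y_M<1$, then $\|\nabla\bar F(w)\|\ge\frac12$.*

*Proof.* Part 1 follows from $0\le\alpha\beta\le4$.

For part 2, the map $w\mapsto y$ acts blockwise. It has bounded Jacobian and satisfies $\sum_k|v^\top\nabla^2y_k\,v|\le C\|v\|^2$ for all $v$. Consequently, a function of $y$ with bounded partial derivatives and bounded Hessian has bounded Hessian in $w$. The sum in $\bar F$ is such a function, because its Hessian in $y$ is tridiagonal with bounded entries.

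To treat $\Phi$, consider independent trials $l=0,\dots,M$ with success probabilities $a_l=\alpha(y_l)$. Then $\pi_k$ is the probability that the last success is trial $k-1$. For $|\omega_k|\le1$, the function $\Psi=\sum_k\omega_k\pi_k$ is affine in each $a_l$. Trial $i$ matters only if all later trials fail, so
$$|\partial_{a_i}\Psi|\le2\prod_{l>i}(1-a_l),\qquad|\partial_{a_i}\partial_{a_j}\Psi|\le2\prod_{l>i,\,l\ne j}(1-a_l)\quad(i<j).$$
Since $\alpha\ge0$ has bounded second derivative, $(\alpha')^2\le C\alpha$. It follows that
$$\|\nabla_y\Psi\|^2\le C\sum_ia_i\prod_{l>i}(1-a_l)\le C,\qquad\sum_{i<j}(\partial_{y_i}\partial_{y_j}\Psi)^2\le C\sum_{i<j}a_ia_j\prod_{l>i,\,l\ne j}(1-a_l)\le C.$$
Each sum adds probabilities of disjoint events, which specify the last one or the last two successes. The diagonal Hessian entries are bounded too. Hence $\Psi$ has bounded gradient and Hessian in $w$.

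Choosing the signs $\omega_k$ gives $\sum_k|\langle\nabla\pi_k,v\rangle|\le C\|v\|$ and $\sum_k|v^\top\nabla^2\pi_kv|\le C\|v\|^2$. Also $\sum_k\pi_k\le1$. Each factor $\langle z_k,\rho(x_k)\rangle$ has bounded value, gradient and Hessian, so the product rule proves part 2.

For part 3, let $k\ge1$ be the first index with $y_k<1$. Then $\alpha(y_{k-1})=1$, and
$$\nabla_{x_k}\bar F=x_k-\gamma\,\nabla\rho(x_k)^\top u_k\quad\text{for some }4\beta'(y_k)\le\gamma\le\gamma_0 .$$
If $\|x_k\|\ge R_0$, this vector has norm at least one. Otherwise, $\rho$ is the identity near $x_k$, and
$$\langle u_k,\nabla_{x_k}\bar F\rangle=y_k-\gamma\|u_k\|^2\le y_k-2\beta'(y_k)\le-1.$$
The claim follows from $\|u_k\|\le1.1$. ∎

Now draw the $u_k$ independently from $\mathcal N(0,I/D)$, and let all $\xi_k$ and $\xi_k^i$ below be further independent vectors with this law. Divide time into *phases* $[(k-1)h,kh)$, and put $\theta^2=512R^2s$. We use three instances.

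- **(a) Noise.** Here $h$ is a positive integer and $s=S(h)$. Every call draws a fresh $z$ with $z_k=\xi_k\mathbf 1\{\|\xi_k\|\le2\}$.
- **(b) Heterogeneity.** Here $h$ is a positive integer and $s=n(h-1)+1\le N/2$. Client $i$ always uses $z^i_k=\xi^i_k-\frac1N\sum_l\xi^l_k$.
- **(c) Depth.** Here $h=1/\kappa_1$ and $s=0$.

Since $\Phi$ is linear in $z$, the global objective is $\bar F$ in each case.

**Lemma 7** (one block per phase). *Let $T<Mh$, and let $D$ be sufficiently large. For every $T$-round algorithm and selection rule, some realization of the instance satisfies the hypotheses of Lemma 6 and makes the output obey $|y_M|\le\frac14$ with probability at least $\frac12$. For $M=1$, the same holds when $\bar f$ is replaced by*
$$\tfrac12\|x_1\|^2-\langle u_1+\theta z_1,x_1\rangle.\tag{8}$$

*Proof.* *Step 1: an idealized run.* Suppose that a point satisfies $|y_l|\le\frac14$ for all $l\ge k$. Near this point, $\alpha(y_l)=0$ for $l\ge k$. In the two sums defining $\bar f$, the terms of index above $k$ vanish. The terms of index $k$ add up to
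$$-4\alpha(y_{k-1})\big(2+\langle u_k+\theta z_k,\rho(x_k)\rangle\big).$$
Let $\bar f^{(k)}$ be the function defined everywhere by this simplified expression. It depends only on the vectors of index below $k$ and on the *view* $u_k+\theta z_k$. The function (8) already has this property.

Fix an upload schedule, that is, the set of uploading clients in every round. In the *idealized run*, a call started in phase $k$ is answered using $\bar f^{(k)}$, without the truncation in (a). Index the samples by client, phase, and order within the phase.

*Step 2: a query depends on at most $s$ views.* Consider a point queried by a given client in phase $k$ of this run, or the output if time $T$ lies in phase $k$. Answers to calls started in earlier phases depend only on vectors of index below $k$ and on the algorithm's random seed.

In (a) and (b), answers to phase-$k$ calls can reach the point only from the querying client and from the clients that upload in the first $h-1$ rounds of the phase. This is a fixed set of at most $n(h-1)+1$ clients. In (a), client $i$ can complete within the phase only the first $\lfloor\kappa_ih\rfloor$ calls that it starts there. In (b), each client has a single view. In (c), no phase-$k$ call finishes during phase $k$.

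The point is thus a function of a fixed set of at most $s$ views of $u_k$, of vectors of index below $k$, and of the seed.

*Step 3: these views are insufficient.* In (a), the average of the corresponding $z_k$ has variance at least $1/(sD)$ per coordinate. In (b), it has variance at least $(1/s-1/N)/D\ge1/(2sD)$. These vectors are exchangeable and jointly Gaussian, so their deviations from the average are independent of the average.

The views are therefore equivalent to one observation $u_k+\mathcal N(0,\tau I/D)$ with $\tau\ge256R^2$. The posterior mean $\hat u$ has law $\mathcal N(0,I/((1+\tau)D))$. If there are no views, take $\hat u=0$. In either case, $\|\hat u\|\le1/(8R)$ with probability tending to one as $D\to\infty$.

Conditionally on the information available to the point, $\langle u_k-\hat u,\rho(x_k)\rangle$ is a centered Gaussian of variance at most $R^2/D$. The same holds for $y_l$ with $l>k$, because $u_l$ is independent of the point. Hence $|y_l|\le\frac14$ for all $l\ge k$ with probability $1-o(1)$, uniformly over algorithms.

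*Step 4: all schedules at once.* The numbers of schedules, query points and Gaussian vectors are bounded independently of $D$. By a union bound, with probability $1-o(1)$ the conclusion of Step 3 holds for every point under every schedule, and all the $u_k$, $\xi_k$ and $\xi^i_k$ involved have norm in $[0.9,1.1]$.

On this event, induction over the calls shows that the true and idealized runs coincide under every schedule. This includes the schedule that the selection rule produces. The output then satisfies $|y_M|\le\frac14$, since $T<Mh$. Averaging over the vectors that define the instance gives the required realization. ∎

#### A.2.2 Putting Ingredients Together

For $\mu>0$, rescale the loss as
$$f(w;z)=\frac{16\epsilon^2}{\mu}\,\bar f\Big(\frac{\mu w}{4\epsilon};z\Big),\qquad M=\Big\lfloor\frac{\mu\Delta}{256\epsilon^2}\Big\rfloor .$$
By Lemma 6, the global objective has gap at most $\Delta$ and is $C\mu$-smooth. The gradient of the perturbation has norm at most $C\sqrt s\,\epsilon$ and is $C\sqrt s\,\mu$-Lipschitz.

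If $T<Mh$, Lemmas 6 and 7 give $\|\nabla F(\hat w)\|\ge2\epsilon$ with probability at least $\frac12$, so $\mathbb E\|\nabla F(\hat w)\|^2\ge2\epsilon^2$. Thus $T^\star\ge Mh$ whenever the instance is admissible. For a large integer $C_1$, admissibility holds in the following cases:

- in (a), if $s\le B/C_1$ and $\mu=c\min\{L,\ell/\sqrt s\}$;
- in (b), if $s\le Q/C_1$ and $\mu=c\delta/\sqrt s$, where $\delta\le2L$ ensures that each $F_i$ is $L$-smooth;
- in (c), if $\mu=cL$.

In (a) and (b), we may also use (8), rescaled with $\mu=L$ and $M=1$. Its perturbation is linear, so it is admissible for all $\ell,\delta\ge0$. Its gap is $8\epsilon^2\|u_1\|^2/L\le\Delta$. The condition $|y_1|\le\frac14$ forces $\|x_1-u_1\|\ge\frac12$. This is clear if $\|x_1\|\ge R_0$, and otherwise $\|x_1-u_1\|\ge\|u_1\|-1/(4\|u_1\|)>\frac12$. Lemma 7 therefore also gives $T^\star\ge h$.

Combining these bounds, and using $L\Delta\ge C_0\epsilon^2$ in (c), we obtain for positive integers $h$:
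$$T^\star\ge ch\Big(1+\frac\Delta{\epsilon^2}\min\Big\{L,\frac\ell{\sqrt{S(h)}}\Big\}\Big)\qquad\text{if }S(h)\le B/C_1,\tag{9}$$
$$T^\star\ge ch\Big(1+\frac{\delta\Delta}{\epsilon^2\sqrt{n(h-1)+1}}\Big)\qquad\text{if }n(h-1)+1\le Q/C_1,\tag{10}$$
$$T^\star\ge\frac{cL\Delta}{\kappa_1\epsilon^2}.\tag{11}$$
The instances behind (9) and (11) are IID. Take $C_0\ge2C_1$.

*Proof of the lower bound in Theorem 2.* For $h\le H$, put $h'=\max\{1,\lfloor h/C_1\rfloor\}$. By (7) and $S(1)\le\kappa_1\le B/C_1$, we have $S(h')\le B/C_1$. Also $h'\ge h/(2C_1)$ and $S(h')\le S(h)$. Since $\ell\le2L$, inequality (9) at $h'$ gives
$$T^\star\ge ch\Big(1+\frac{\ell\Delta}{\epsilon^2\sqrt{S(h)}}\Big).$$
Maximizing over $h\le H$ and combining with (11) proves the lower bound in (4). ∎

*Proof of Corollary 1.* For equal speeds, $S(h)=Kh\min\{N,n(h-1)+1\}$. This gives
$$H\asymp1+\sqrt{\frac B{nK}}+\frac B{NK},\qquad A^2=\frac1K\max\Big\{1,\frac HN\Big\}\asymp\frac1K+\frac B{N^2K^2}.\tag{12}$$
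The last step uses $\sqrt{B/K}/N\le1+B/(N^2K)$. If $B\ge K$ and $\sigma\epsilon\le\ell\Delta$, then $H=O(\sqrt B\,A)=O(\ell\Delta A/\epsilon^2)$. Substitution in (4) proves the corollary. ∎

*Proof of the lower bound in Theorem 1.* IID instances satisfy Assumption 4. Theorem 2 and (12) therefore supply every term of (3) that involves neither $\delta$ nor $Q$.

Inequality (10) with $h=1$ supplies $\delta\Delta/\epsilon^2$. Finally, take $h=1+\lfloor(Q/C_1-1)/n\rfloor$. Then $n(h-1)+1\le Q/C_1$ and $h\ge Q/(2C_1n)$, so (10) gives
$$T^\star\ge c\Big(\frac Qn+\frac{\delta\Delta\sqrt Q}{n\epsilon^2}\Big).$$
The maximum of these finitely many bounds is at least a constant times their sum. Hence $T^\star\ge c\mathcal T$. ∎
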